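# One-bit Compressive Sensing with Untrusted Rows: A Polynomial-Time Decoder and Nearly Matching Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-bit recovery of an $s$-sparse signal when only $m$ rows of the measurement matrix, at unknown positions, are random. An adversary adds any number of other rows and flips $k$ signs. For nondegenerate sub-Gaussian rows with uniform random thresholds, exact solutions of the double-sparsity model have error $\tilde O((s+k)/m)$, and we give a polynomial-time decoder with error $\tilde O((s+k+(sk)^{2/3})/m)$. The same decoding bound holds for Gaussian rows without thresholds if at most $m/2$ rows are added. Low-degree lower bounds for Gaussian rows give evidence that the product term cannot be improved by any power of $s$. Without thresholds, a larger number of added rows creates a further barrier. At a small constant flip rate, about $s^4$ Gaussian rows then suffice and, in the low-degree sense, are needed, against about $s^2$ with thresholds.

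## I. Introduction

One-bit compressive sensing (CS) [1] seeks a sparse vector $x\in\mathbb R^n$ from the signs of linear measurements. With known thresholds $t_i$, noise $e_i$ and sign flips $h_i\in\{\pm1\}$, the observations are
$$c_i=h_i\,\mathrm{sgn}(\langle\phi_i,x\rangle+e_i-t_i),\qquad i\in[M].\tag{1}$$
Zhou, Luo, Xiu and Li [2] proposed to constrain both the number $s$ of nonzero entries and the number $k$ of violated signs. They sought an algorithm that needs no assumptions on the matrix, and proved that theirs stops at a local minimizer for every matrix. Their error bound, however, is for a Gaussian matrix. They left time-varying thresholds for future work.

This paper asks how much of the matrix must be trusted for *recovery*. A solution of the double-sparsity constraints stays accurate when arbitrary rows are added, as long as at most $k$ signs are wrong. We study how much of this robustness survives in polynomial time.

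### A. Related work

**a) Trusted matrices.** For Gaussian rows, consistent sparse vectors have error $\tilde O(s/m)$, which is optimal [3]. Here $\tilde O$ hides logarithmic factors. Binary iterative hard thresholding attains $\tilde O((s+k)/m)$ under adversarial flips [4]. Random thresholds permit sub-Gaussian rows [5], [6]. Recent work treats approximately sparse signals [7], [8]. In these guarantees all rows are random, and the two sparsities enter additively.

**b) Corrupted rows.** Localization combined with soft outlier removal learns halfspaces from corrupted examples [9]. For sparse halfspaces, Shen and Zhang [10] reach error $\varepsilon$ at a corruption rate of order $\varepsilon$ from $\tilde O(s^2/\varepsilon)$ samples. This corresponds to error $\tilde O((s^2+k)/m)$, the best earlier bound that we know.

For robust sparse mean estimation, semidefinite certificates appear in [11] and a quadratic barrier in [12]. Brennan and Bresler [13] established a conditional trade-off between sample size, corruption and accuracy. Applied heuristically to the rows near the decision boundary, it predicts our exponent $2/3$. A quartic barrier for sparse means with unknown covariance appears in [14].

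**c) Added correct rows.** Adversaries that only add correct information are studied in semi-random models [15], [17]. Kelner et al. [16] solved semi-random sparse *linear* recovery by reweighting the rows at every iteration. We borrow this idea. Their method uses the values of the linear residuals, which one-bit data do not provide.

### B. Our contributions

The main contributions are threefold.

i. **A decoder for untrusted matrices.** Suppose that $m$ unknown rows are nondegenerate and sub-Gaussian, with uniform thresholds. For any number of other rows and noise $|e_i|\le\sigma$, a polynomial-time decoder has error $O(\Delta)$, where
$$\Delta:=\frac{sL+k+(sk)^{2/3}L^{1/3}}{m}+\sigma,\qquad L:=\log(enm).\tag{2}$$
The guarantee is uniform over signals and adversaries. It also holds for Gaussian rows without thresholds when $M\le3m/2$ (Theorem V.1).

ii. **An interaction between the two sparsities.** Exact solutions do not incur the product term in (2) (Theorem IV.1). For Gaussian rows, we prove a low-degree lower bound that matches this term up to an arbitrarily small power of $s$, already with $k$ added rows (Theorem VI.1). The gap is largest at $k=s$, where it is about $s^{1/3}$.

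iii. **A computational role for thresholds.** Consider Gaussian rows and arbitrary $M$. Removing the thresholds raises the number of trusted rows needed from about $s^2$ to about $s^4$ at a small constant flip rate. Even when *every sign is correct*, it raises this number from about $s$ to at least $s^{3/2-o(1)}$. The lower bounds are again in the low-degree sense.

### C. Organization

Section II describes the model. Section III gives optimality conditions valid for every matrix, and Section IV bounds the error of stationary points. Section V presents the decoder, Section VI the lower bounds, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|E\|_{\max}$ for the largest modulus of an entry of $E$. The map $H_q$ keeps $q$ entries of largest modulus, and $\|g\|_{(q)}:=\|H_q(g)\|$ is a norm. The letters $C,c$ denote positive constants that depend only on the parameter $K$ below.

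### A. The measurement model

The *trusted sample* consists of $m$ independent copies of a pair $(\phi,t)$ from one of two designs, with $n\ge2$.

- **(T) Random thresholds.** For some $K\ge2$ and all unit vectors $u$,
$$\mathbb E\exp(\langle\phi,u\rangle^2/K^2)\le2,\qquad \mathbb P\{|\langle\phi,u\rangle|\ge1/K\}\ge1/K.$$
The threshold $t$ is uniform on $[-K^2,K^2]$ and independent of $\phi$. The signal set is $\mathcal X=\{x:\|x\|_0\le s,\ \|x\|\le1\}$.
- **(Z) Zero thresholds.** Here $\phi\sim\mathcal N(0,I)$, $t=0$, $K=2$ and $\mathcal X=\{x:\|x\|_0\le s,\ \|x\|=1\}$.

Design (T) includes standard Gaussian rows (with $K=2$), Rademacher rows, and Gaussian rows with an unknown covariance whose eigenvalues are bounded above and below.

After seeing the trusted sample, an adversary chooses $x\in\mathcal X$, adds $M-m$ arbitrary pairs $(\phi_i,t_i)$, and permutes the rows. It generates (1) with all $|e_i|\le\sigma$ and with $h_i=-1$ at most $k$ times. We call such an instance *admissible*. The decoder receives the $M$ triples $(\phi_i,t_i,c_i)$ and the parameters $s,k,m,\sigma,K$.

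Let $A$ have rows $a_i:=c_i\phi_i$, and put $b_i:=c_it_i$ and $r(z):=b-Az$. Every unflipped row has $r_i(x)\le\sigma$. Thus $x$ solves the following feasibility form of the model in [2]:
$$\text{find } z\in\mathcal X,\ y\in\mathbb R^M\quad\text{with}\quad Az+y=b-\sigma\mathbf 1,\quad\|y_+\|_0\le k.\tag{3}$$
Let $d(z):=\|z-x\|$ in (T), and $d(z):=\min_{\lambda\ge0}\|z-\lambda x\|$ in (Z).

### B. Probabilistic tools

**(F1)** Consider $N\ge qL$ i.i.d. vectors with bounded sub-Gaussian constant. With probability at least $1-1/(20n)$, all entries of $\sum_j\phi_j\phi_j^\top$ are within $C\sqrt{NL}$ of their means, and $\sum_j\langle\phi_j,u\rangle^2\le CN$ for all $q$-sparse unit $u$. If the vectors are standard Gaussian and $N\ge C(\delta)qL$, then with the same probability the empirical means of $|\langle\phi_j,u\rangle|$ and $\langle\phi_j,u\rangle^2$ are uniformly within $\delta$ of their expectations. These facts follow from Bernstein's inequality and nets [18].

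**(F2)** For a product measure on $N$ coordinates, the probability of being at Hamming distance at least $h$ from a set $G$ is at most $e^{-h^2/N}/\mathbb P(G)$ [19, Sec. 2.1].

**(F3)** Let a subset of the unit sphere have Gaussian width $w$, and let $m\ge C\delta^{-6}w^2$. With probability at least $1-2e^{-c\delta^2m}$, the fraction of $m$ Gaussian hyperplanes separating any two of its points is within $\delta$ of their angle divided by $\pi$ [20].

## III. Optimality Conditions

Nothing in this section assumes anything about the matrix. Fix $\gamma\in(0,1)$, $B\ge1$ and a working sparsity $\bar s\ge s$. Given a point $z$ and a scale $\theta>0$, put $N:=\theta m$. Consider the following convex constraints on weights $w\in[0,1]^M$ and a symmetric matrix $E$:
$$\begin{aligned}
&w_i=0\ \text{ if } r_i(z)<\gamma\theta,\qquad \textstyle\sum_iw_i\ge\gamma N/2,\\
&\textstyle\sum_iw_ia_ia_i^\top\preceq BN I+E,\qquad\|E\|_{\max}\le B\sqrt{NL},\\
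&\|A^\top w\|_{(3\bar s)}\le BN.
\end{aligned}\tag{4}$$
We call $z$ a **$\theta$-stationary point** if (4) is infeasible. In words, no large and well-spread collection of rows rejects $z$ by a margin of order $\theta$.

**Lemma III.1.** If $\gamma\theta>\sigma$ and $\gamma N>2k$, every solution of (3) is $\theta$-stationary.

At a nonstationary point, any feasible weights give a descent direction, even if they avoid all trusted rows.

**Lemma III.2.** Let $x$ be $s$-sparse with $r_i(x)\le\sigma$ for all but $k$ rows. Let $z$ be $\bar s$-sparse with $\|z-x\|\le Q\theta$, where $Q\ge1$. Suppose that
$$\sigma\le\gamma\theta/2,\qquad256\,Q^2Bk\big(N+2\bar s\sqrt{NL}\big)\le\gamma^4N^2.\tag{5}$$
Then, for every solution of (4), the vector $g:=A^\top w/N$ satisfies $\langle g,x-z\rangle\ge\gamma^2\theta/16$.

The second inequality in (5) is the source of the product term in (2). The next lemma uses the known device of thresholding at an enlarged sparsity level [21].

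**Lemma III.3.** Let $x$ be $s$-sparse, $z$ be $\bar s$-sparse and $\|z-x\|\le R$. Suppose that $\langle g,x-z\rangle\ge\rho R$ and $\|g\|_{(3\bar s)}\le B$, with $0<\rho\le B$. Put $\kappa:=\rho^2/B^2$. If $\bar s\ge(1+36/\kappa^2)s$, then
$$z^+:=H_{\bar s}(z+\rho RB^{-2}g)\quad\text{satisfies}\quad\|z^+-x\|^2\le\|z-x\|^2-\kappa R^2/2.$$

## IV. Reconstruction Performance

The trusted rows make (4) feasible at every sparse point far from the signal.

**Lemma IV.1.** In either design there are $\gamma,B,C$, depending only on $K$, such that the following holds for each $\bar s\ge s$ with probability at least $1-1/(2n)$. Let $x\in\mathcal X$ and $C\bar sL/m\le\theta\le1$. Let $z$ be $\bar s$-sparse with $\|z\|\le2$ and $d(z)\ge\theta$. Then there is a set $V$ of trusted rows, with $\gamma N\le|V|\le N=\theta m$, such that:

1. for $j\in V$, the numbers $\langle\phi_j,x\rangle-t_j$ and $\langle\phi_j,z\rangle-t_j$ have opposite signs and moduli at least $\gamma\theta$;
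2. $\sum_{j\in V}\phi_j\phi_j^\top\preceq BNI+E$ for some symmetric $E$ with $\|E\|_{\max}\le B\sqrt{NL}$;
3. $\sum_{j\in V}\langle\phi_j,u\rangle^2\le BN$ for all $3\bar s$-sparse unit $u$.

A direct union bound over $(x,z)$ would lose a factor $\sqrt{\bar s}$ in the bound on $E$. The proof avoids this by discarding up to half of the separating rows. From now on, (4) uses these constants $\gamma$ and $B$.

**Theorem IV.1.** On the event of Lemma IV.1, the following holds for all admissible instances. If
$$C\big((\bar sL+k)/m+\sigma\big)\le\theta\le1,$$
then every $\bar s$-sparse $\theta$-stationary point with $\|z\|\le2$ has $d(z)<\theta$. In particular, taking $\bar s=s$, every solution of (3) satisfies
$$\|z-x\|\le C\big((sL+k)/m+\sigma\big).\tag{6}$$

## V. Reweighted Projection Pursuit

The decoder finds stationary points at decreasing scales. In (T) it starts from zero. In (Z) the zero vector violates no row, so a starting point correlated with $x$ is needed.

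**Lemma V.1.** There are absolute constants $c_0,C_0,C>0$ and $R_0\in(0,1)$ with the following property. In (Z), suppose that $\Delta\le c_0$ and that one of these conditions holds:

- (a) $M\le3m/2$;
- (b) $m\ge Cs^4L^4$;
- (c) $k=\sigma=0$ and $m\ge Cs^2L$.

With probability at least $1-1/(2n)$, for all such admissible instances, a polynomial-time procedure returns $z^0$ with $\|z^0\|_0\le C_0s$ and $\|z^0-x\|\le R_0$.

**Algorithm 1: Reweighted projection pursuit**

1. In (T), set $(z,R,Q)=(0,1,2)$. In (Z), set $(z,R,Q)=(z^0,R_0,4/(1-R_0))$; if $\Delta>c_0$, return any point of $\mathcal X$ instead.
2. Set $\rho=\gamma^2/(16Q)$, $\kappa=\rho^2/B^2$ and $\bar s=\lceil\max\{C_0,1+36/\kappa^2\}\rceil s$. Let $C_*$ be a sufficiently large constant.
3. While $\theta:=R/Q\ge C_*\Delta$:
   - Repeat at most $\lceil2/\kappa\rceil+1$ times. If (4) is infeasible, leave this inner loop. Otherwise take a solution $w$ and set
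   $$z\leftarrow H_{\bar s}\big(z+\rho RB^{-2}A^\top w/(\theta m)\big).$$
   - In (Z), normalize $z$. In both designs, set $R\leftarrow R/2$.
4. Return $\hat x=H_s(z)$, normalized in (Z).

### A. Computational complexity analysis

After initialization, the algorithm solves $O(\log m)$ semidefinite feasibility problems of size polynomial in $M$ and $n$. Exact solutions are unnecessary. It suffices either to declare (4) infeasible or to satisfy it with $B$ doubled and the bound on $\sum_iw_i$ halved. The ellipsoid method does this in polynomial time, and only the constants in Lemmas III.2 and III.3 change.

### B. Convergence analysis

**Theorem V.1.** Consider design (T) with arbitrary $M$, or design (Z) under one of (a)–(c). With probability at least $1-1/n$ over the trusted sample, simultaneously for all such admissible instances, Algorithm 1 returns an $s$-sparse vector with
$$\|\hat x-x\|\le C\left(\frac{sL+k+(sk)^{2/3}L^{1/3}}m+\sigma\right).$$

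**Remark V.1.** This bound has the order of (6) when $k\le\sqrt s\,L$ or $k\ge s^2L$. In particular, in (T) with $k=\sigma=0$, the error is $O(sL/m)$ whatever rows are added.

### C. Comparisons with other methods

**Table I.** Errors of efficient decoders for $\sigma=0$, up to logarithmic factors.

| Method | Added rows | Error |
|---|---|---|
| Iterative thresholding [4] | none | $(s+k)/m$ |
| Shen and Zhang [10] | about $k$ | $(s^2+k)/m$ |
| Algorithm 1, design (Z) | at most $m/2$ | $(s+k+(sk)^{2/3})/m$ |
| Algorithm 1, design (T) | any number | $(s+k+(sk)^{2/3})/m$ |

In learning terms, suppose that $\varrho m$ arbitrary labeled examples are added to $m$ Gaussian ones. Theorem V.1 gives error $\varepsilon\in[C\varrho,1]$ once
$$m\ge CL\,(s/\varepsilon+s^2\varrho^2/\varepsilon^3).$$
This improves on $\tilde O(s^2/\varepsilon)$ when $\varrho\ll\varepsilon$. The result of [10] also covers isotropic log-concave rows, which (Z) does not.

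## VI. Computational Lower Bounds

We use the low-degree framework [23]. For two laws $P$ and $P_0$ of the data, let
$$\mathrm{Adv}_D:=\sup\{\mathbb E_Pf:\ \mathbb E_{P_0}f^2\le1\}.$$
Here $f$ ranges over polynomials of degree at most $D$ in the matrix entries, with coefficients that may depend arbitrarily on the thresholds and signs.

We say that accuracy $\varepsilon$ is **degree-$D$ hard** if there are a law $P$ of the signal and data, and a law $P_0$ of the data, such that:

- (H1) under $P$, the instance is admissible with probability $1-o(1)$, with a trusted sample independent of $x$;
- (H2) $\mathrm{Adv}_D=1+o(1)$;
- (H3) a polynomial-time test, given the data and a vector $\hat x$, accepts every $\hat x$ with $\|\hat x-x\|\le\varepsilon$ under $P$ and rejects every $\hat x$ under $P_0$, each with probability $1-o(1)$.

An efficient decoder with accuracy $\varepsilon$ would then distinguish two laws for which every degree-$D$ polynomial has $|\mathbb E_Pf-\mathbb E_{P_0}f|=o(\sqrt{\mathrm{Var}_{P_0}f})$. This is standard evidence of hardness, but it does not rule out all polynomial-time algorithms.

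**Theorem VI.1.** Fix $\eta\in(0,1/6)$ and $\varrho\in(0,1)$. Let $s\to\infty$ with $n>s^2$ and $n,m\le s^{O(1)}$. Let the trusted rows be standard Gaussian, $K=2$, $\sigma=0$ and $D=\lfloor s^{\eta/2}\rfloor$.

(i) In both designs, let $s^{1/2+3\eta}\le k\le s^{2-6\eta}$ and $m\ge N:=s^{-\eta}(sk)^{2/3}$. Then accuracy $N/(10m)$ is degree-$D$ hard, with $M=m+k$.

(ii) In (Z), let $k=0$ and $s\le m\le s^{3/2-2\eta}$. Then accuracy $1/10$ is degree-$D$ hard, with some $M\le s^2$.

(iii) In (Z), let $k=\lfloor\varrho m\rfloor$ and $s^{1+\eta}\le m\le s^{4-5\eta}$. Then accuracy $1/10$ is degree-$D$ hard, with some $M\le C(\varrho)m$.

**Remark VI.1.** The product $(sk)^{2/3}$ exceeds both $s$ and $k$ exactly when $\sqrt s<k<s^2$. Part (i) covers this range up to small powers of $s$. For $s\ge2$ and $m\ge s+k$, the terms $s/m$ and $k/m$ are unavoidable for any decoder. The first follows by counting the cells of a hyperplane arrangement, as in [3]. The second follows because two signals at distance $ck/m$ usually differ in at most $k$ signs.

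**Table II.** Gaussian trusted rows needed for error $1/20$ when $M$ is arbitrary and $\sigma=0$, up to logarithms and arbitrarily small powers of $s$. Lower bounds beyond $s$ are in the low-degree sense.

| Decoder | $k=0$ | $k=\varrho m$, small constant $\varrho$ |
|---|---|---|
| Exact solution of (3) | $s$ | $s$ |
| Efficient, design (T) | $s$ | $s^2$ |
| Efficient, design (Z) | between $s^{3/2}$ and $s^2$ | $s^4$ |

For the lower bound $s^2$ in (T), apply (i) with a small $\eta$ and only $\lfloor(ms^\eta)^{3/2}/s\rfloor=o(m)$ flips. This makes $N=(1-o(1))m$.

## VII. Conclusion

With random thresholds, efficient one-bit recovery needs only a hidden subset of random rows. The resulting error contains a term $(sk)^{2/3}/m$ that exact solutions of the double-sparsity model avoid, and low-degree bounds indicate that it is needed. Without thresholds, even correct added rows create a low-degree barrier.

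Two questions remain. We have not closed the gap between $s^{3/2}$ and $s^2$ in Table II, or determined the full dependence on $k$ in (Z) for arbitrary $M$. We also do not have reductions from standard hard problems to replace the low-degree evidence.

## Appendix A: Proofs for Section III

### A. Proof of Lemma III.1

At most $k$ rows have $r_i(z)\ge\gamma\theta>\sigma$. Hence any weights supported on them satisfy $\sum_iw_i\le k<\gamma N/2$. ∎

### B. Proof of Lemma III.2

Let $h=x-z$ and $F=\{i:r_i(x)>\sigma\}$. Condition (5) implies $k\le\gamma N/4$, so the rows outside $F$ have total weight at least $\gamma N/4$. Each such row with $w_i>0$ satisfies
$$\langle a_i,h\rangle=r_i(z)-r_i(x)\ge\gamma\theta/2.$$
These rows contribute at least $\gamma^2N\theta/8$ to $\langle A^\top w,h\rangle$.

Since $h$ is $2\bar s$-sparse, $h^\top Eh\le\|E\|_{\max}\|h\|_1^2\le2\bar sB\sqrt{NL}\,\|h\|^2$. By Cauchy–Schwarz and (5),
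$$\sum_{i\in F}w_i|\langle a_i,h\rangle|\le\sqrt{kB(N+2\bar s\sqrt{NL})}\;Q\theta\le\gamma^2N\theta/16.$$
Subtracting proves the claim. ∎

### C. Proof of Lemma III.3

Let $y$ be the restriction of $z+\rho RB^{-2}g$ to the union of the supports of $x$, $z$ and $z^+$. This union has at most $3\bar s$ elements, so expanding the square gives
$$\|y-x\|^2\le\|z-x\|^2-\kappa R^2.$$
The vector $z^+$ keeps $\bar s$ largest entries of $y$. Let $\mu$ be the largest modulus of a discarded entry, or zero if there is none. If $\mu>0$, at least $\bar s-s$ retained entries lie outside the support of $x$. Thus $(\bar s-s)\mu^2\le\|y-x\|^2$.

On a discarded coordinate in the support of $x$, write $-x_i=(y_i-x_i)-y_i$. This gives
$$\|z^+-x\|\le\|y-x\|+\sqrt s\,\mu\le(1+\kappa/6)\|y-x\|.$$
Finally use $(1+\kappa/6)^2\le1+\kappa/2$ and $\|y-x\|\le R$. ∎

## Appendix B: Proofs for Section IV

### A. Proof of Lemma IV.1

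**Step 1: one row.** Fix $x,z,\theta$ with $\|z\|\le2$, $\theta\le1$ and $d(z)\ge\theta$. We construct an event $\mathcal S$ for $(\phi,t)$ and a constant $c_1\in(0,1)$ such that:

- $\mathbb P(\mathcal S)\ge c_1\theta$;
- on $\mathcal S$, property 1 holds with margin $c_1\theta$;
- conditionally on $\mathcal S$, the vector $\phi$ has sub-Gaussian constant at most $1/c_1$.

In (T), put $Y=\langle\phi,z-x\rangle$ and let $\mathcal S$ be the event
$$|Y|\ge\frac\theta K,\qquad|\langle\phi,x\rangle|\le K^2-1,\qquad\mathrm{sgn}(Y)\,(t-\langle\phi,x\rangle)\in\Big[\frac\theta{3K},\frac{2\theta}{3K}\Big].$$
The first two conditions have probability at least $1/K-2e^{-(K-1/K)^2}\ge1/(2K)$. Given any $\phi$ satisfying them, the third has probability exactly $\theta/(6K^3)$. Hence $\mathbb P(\mathcal S)\ge\theta/(12K^4)$, and conditioning on $\mathcal S$ multiplies the law of $\phi$ by at most $2K$. Both margins are at least $\theta/(3K)$.

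In (Z), write $z=\alpha x+\beta u$ with $\beta\ge0$ and a unit vector $u\perp x$. Since $d(z)\ge\theta$, either $\beta\ge\theta/2$ or $\alpha\le-\theta/2$. In these two cases take, respectively,
$$\mathcal S=\{\langle\phi,x\rangle\in[\theta/2,\theta],\ \langle\phi,u\rangle\le-5\},\qquad\mathcal S=\{\langle\phi,x\rangle\in[1,2],\ \langle\phi,u\rangle\le0\}.$$
Both give $\langle\phi,z\rangle\le-\theta/2$ and have probability at least $c\theta$. The component of $\phi$ along $x$ is bounded. The orthogonal component is conditioned on an event of constant probability. So the three properties hold.

**Step 2: a well-spread subset.** Assume $\theta m\ge C\bar sL$. By Chernoff's bound, at least $N_0=\lceil c_1\theta m/2\rceil$ trusted rows satisfy $\mathcal S$, except with probability $e^{-c_1\theta m/8}$. Condition on the indices of these rows and keep the first $N_0$. They are i.i.d. with the conditional law from Step 1.

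Let $G$ be the set of $N_0$-tuples satisfying the first two bounds in (F1), with $q=3\bar s$. Then $\mathbb P(G)\ge1/2$. By (F2), except with probability $2e^{-N_0/4}$, our tuple agrees with some tuple in $G$ on a set $V$ of at least $N_0/2$ positions.

Deleting rows decreases $\sum_j\phi_j\phi_j^\top$ in the semidefinite order. Also, the conditional second-moment matrix is at most $CI$. Therefore
$$\sum_{j\in V}\phi_j\phi_j^\top\preceq CN_0I+E,\qquad\|E\|_{\max}\le C\sqrt{N_0L},\qquad\sum_{j\in V}\langle\phi_j,u\rangle^2\le CN_0$$
for all $3\bar s$-sparse unit $u$. These constants do not depend on $\bar s$, and the failure probability is at most $3e^{-c\theta m}$.

**Step 3: uniformity.** We may assume $m\ge C\bar sL$. Then all trusted entries have modulus at most $K\sqrt{3m}$, except with probability $1/(4n)$.

Take nets of resolution $c(nm)^{-2}$ in $\mathcal X$ and in the set of $\bar s$-sparse vectors of norm at most $2$. Together with the dyadic scales in $[1/m,1]$, they give at most $e^{C\bar sL}$ triples. If the constant in the lower bound on $\theta m$ is large enough, Step 2 holds for all relevant triples, except with probability $1/(4n)$.

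For general $(x,z,\theta)$, take the nearest net points and a dyadic scale in $(\theta/4,\theta/2]$. The value of $d$ at the net points is at least $\theta/2$. Returning to $(x,z)$ changes each trusted inner product by at most $c_1\theta/8$. The lemma follows with $\gamma=c_1/16$. ∎

### B. Proof of Theorem IV.1

Suppose $d(z)\ge\theta$, and let $w$ be the indicator of the unflipped rows of $V$. Since $\sigma<\gamma\theta$, noise does not change their signs, so they satisfy $r_j(z)\ge\gamma\theta$. There are at least $\gamma N-k\ge\gamma N/2$ of them.

Property 2 gives the second line of (4). Property 3 and Cauchy–Schwarz give $\|A^\top w\|_{(3\bar s)}\le\sqrt{|V|BN}\le BN$. Hence $z$ is not $\theta$-stationary.

For (6), use Lemma III.1 and the inequality $\|z-x\|\le2d(z)$ on $\mathcal X$. If the required $\theta$ exceeds one, (6) is trivial. ∎

## Appendix C: Proofs for Section V

### A. Proof of Lemma V.1

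Put $C_0=1+36\cdot200^4$ and $s_0=C_0s$. It suffices to find $g$ with
$$\langle g,x\rangle\ge1/100,\qquad\|g\|_{(3s_0)}\le2.\tag{7}$$
Lemma III.3 with $z=0$, $R=1$, $\rho=1/100$ and $B=2$ then produces $z^0$.

In cases (a) and (b), take $g=A^\top w/m$, where
$$w\in[0,1]^M,\qquad\textstyle\sum_iw_i=m,\qquad\|A^\top w\|_{(3s_0)}\le2m,$$
and where $w$ also meets the moment constraints below. By (F1) and Cauchy–Schwarz, the indicator of the trusted rows satisfies the displayed constraints whatever the signs are.

Put $y_i=\langle\phi_i,x\rangle$, and let $F$ be the set of flipped rows. An unflipped row has $c_iy_i\ge|y_i|-2\sigma$, so
$$\langle A^\top w,x\rangle\ge\sum_iw_i|y_i|-2\sum_{i\in F}w_i|y_i|-2\sigma m.\tag{8}$$

**(a)** Require $\|\sum_iw_i\phi_i\phi_i^\top-mI\|_{\max}\le C\sqrt{mL}$. The trusted indicator is feasible by (F1).

A standard Gaussian has modulus below $1/5$ with probability less than $0.16$. Hoeffding's inequality and the net in Appendix B show that, uniformly in $x\in\mathcal X$, at most $m/4$ trusted rows have $|y_i|<1/10$. Since $M\le3m/2$, the trusted rows carry weight at least $m/2$. Hence
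$$\sum_iw_i|y_i|\ge m/40,\qquad\sum_{i\in F}w_i|y_i|\le\sqrt{k(m+Cs\sqrt{mL})}.$$
For small $c_0$, inequality (8) gives (7).

**(b)** For every monomial $q$ of degree two or four, require
$$\Big|\sum_iw_iq(\phi_i)-m\,\mathbb Eq(\phi)\Big|\le m/(2s^2).$$
For the trusted indicator, each difference is a centered Gaussian polynomial of degree at most four with variance $O(m)$. Hypercontractivity and a union bound show that all are $O(\sqrt mL^2)$, except with probability $1/(4n)$. So this indicator is feasible.

Since $\|x\|_1^2\le s$, every feasible $w$ has $\sum_iw_iy_i^2\ge m/2$ and $\sum_iw_iy_i^4\le4m$. Hölder's inequality yields
$$\sum_iw_i|y_i|\ge\frac{(m/2)^{3/2}}{(4m)^{1/2}}\ge\frac m6,\qquad\sum_{i\in F}w_i|y_i|\le k^{3/4}(4m)^{1/4}.$$
Again (8) gives (7).

**(c)** Following the coordinate-fixing idea of [22], minimize $\|z\|_1$ subject to $Az\ge0$ and $z_j=\pm1$, and keep the best of these $2n$ programs. Since $x/\|x\|_\infty$ is feasible for one of them, $g=z/\|z\|$ has $\|g\|_1\le s$.

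Almost surely, every nonzero $s$-sparse vector is orthogonal to fewer than $s$ trusted rows. For small $\lambda>0$, the normalization of $g+\lambda x$ therefore agrees in sign with $x$ on all but $s$ trusted rows, and has $\ell_1$-norm at most $2s$. Unit vectors with this norm bound have squared Gaussian width $O(s^2L)$. Apply (F3) with $\delta=1/10$ and let $\lambda\to0$. This gives $\langle g,x\rangle\ge1/2$, and hence (7). ∎

### B. Proof of Theorem V.1

In (Z) the claim is trivial if $\Delta>c_0$. Otherwise work on the event of Lemma IV.1 and, in (Z), that of Lemma V.1. Since $\bar s/s$ is constant, we can choose $C_*$ so that (5) and the hypothesis of Theorem IV.1 hold at every scale used.

We show that $z$ is $\bar s$-sparse and $\|z-x\|\le R$ at the start of each stage. This holds initially. By Lemmas III.2 and III.3, every update reduces $\|z-x\|^2$ by at least $\kappa R^2/2$. There are thus at most $2/\kappa$ updates, and the inner loop ends at a $\theta$-stationary point with $\|z\|\le2$. Theorem IV.1 gives $d(z)<\theta$.

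In (T) this says $\|z-x\|<R/2$. In (Z), the bound $\|z-x\|\le R_0<1$ gives $\langle z,x\rangle>0$ and $\|z\|\ge1-R_0$. Therefore
$$\Big\|\frac z{\|z\|}-x\Big\|\le\frac{2\theta}{1-R_0}=\frac R2.$$
This completes the induction. At termination $R<QC_*\Delta$. The final thresholding and normalization each increase the error by a factor of at most two. ∎

## Appendix D: Proof of Theorem VI.1

All three parts use the hidden-direction construction of [12]. The Hermite calculation is standard; see [23], [24]. Part (ii) also uses a sparse direction of small variance, as in negative-spike sparse PCA [25].

### A. A low-degree bound

Write each row as $\phi=(\psi,\phi_n)$ with $\psi\in\mathbb R^{n-1}$, and call $\omega=(\phi_n,t,c)$ its *mark*.

Under $P$, draw $v\in\mathbb R^{n-1}$ with entries $1/\sqrt s$ on a uniformly random support of size $s$. For each row independently, draw a pair $(\omega,\xi)$ from a law specified below and an independent standard Gaussian $g$. Set
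$$\psi=\xi v+(I-vv^\top)g.$$
Under $P_0$ the marks have the same law and $\psi=g$. Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and put $\beta_j:=\mathbb E\big(\mathbb E[\mathsf h_j(\xi)\mid\omega]\big)^2$.

**Lemma D.1.** If $M\beta_j\le s^{(1-\eta)j}$ for $1\le j\le D$, then (H2) holds.

*Proof.* We allow coefficients depending on the entire marks, which only enlarges the supremum. For a multi-index $\alpha$ with $|\alpha|=j$, the Hermite generating function gives
$$\mathbb E[\mathsf h_\alpha(\psi)\mid\xi,v]=\sqrt{j!/\alpha!}\;v^\alpha\mathsf h_j(\xi).$$
Let $v'$ be an independent copy of $v$. Parseval's identity yields
$$\mathrm{Adv}_D^2\le\mathbb E\sum_{j_1+\dots+j_M\le D}\ \prod_{i=1}^M\beta_{j_i}\langle v,v'\rangle^{j_i}.$$
A positive integer $d$ has at most $2^d$ compositions, and a composition with $q$ parts can be placed among the rows in at most $M^q$ ways. So the terms of total degree $d$ contribute at most $(2s^{-\eta})^d\,\mathbb EJ^d$, where $J=s\langle v,v'\rangle$ is the overlap of the supports.

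The $q$th factorial moment of $J$ is at most $(s^2/(n-1))^q\le1$. Hence $\mathbb EJ^d$ is at most the $d$th Bell number, which is at most $d^d$. Thus
$$1\le\mathrm{Adv}_D^2\le\sum_{d\ge0}(2Ds^{-\eta})^d=1+o(1).\qquad∎$$

### B. Construction for (i)

Put $\theta=N/m$ and $\epsilon=k/(8N)\le s^{-\eta}/8$.

In (T), let $x=(\theta v,0)$ and $\tau=t/\theta$, with $\phi_n$ an independent standard Gaussian. In (Z), let $x=(\theta v,1)/\sqrt{1+\theta^2}$ and $\tau=-\phi_n/\theta$. In both designs the correct sign is $\mathrm{sgn}(\xi-\tau)$. For a trusted row, the density $f$ of $\tau$ satisfies $f\le\theta$ everywhere and $f\ge\theta/8$ on $[-1,1]$.

Let $p$ be the standard normal density. Give $(\tau,c,\xi)$ the density proportional to
$$f(\tau)\Big[p(\xi)\mathbf 1\{c=\mathrm{sgn}(\xi-\tau)\}+\epsilon\,p(\tau)\,p(\xi+c/\epsilon)\Big].$$
The first component has mass one and generates correctly signed rows from the design. The second generates outliers and has mass at most $2\epsilon\theta$. Among $M=m+k\le2m$ rows, the expected number of outliers is at most $k/2$. With probability $1-o(1)$ there are at most $k$ of them. The first $m$ other rows form the trusted sample, which proves (H1).

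Let $\pi_c(\tau)=\mathbb P\{\mathrm{sgn}(G-\tau)=c\}$ for $G\sim\mathcal N(0,1)$. For $j\ge1$ we have $\int_\tau^\infty\mathsf h_jp=\mathsf h_{j-1}(\tau)p(\tau)/\sqrt j$ and $\mathbb E\,\mathsf h_j(G+\mu)=\mu^j/\sqrt{j!}$. Therefore
$$\mathbb E[\mathsf h_j(\xi)\mid\omega]=\frac{p(\tau)}{\pi_c(\tau)+\epsilon p(\tau)}\left(\frac{c\,\mathsf h_{j-1}(\tau)}{\sqrt j}+\frac{\epsilon(-c/\epsilon)^j}{\sqrt{j!}}\right).$$
This vanishes for $j=1$. For $j\ge2$, the Mills ratio bound $p/\pi_c\le1+|\tau|$ gives
$$\beta_j\le2\theta\sum_{c=\pm1}\int\Big(\frac{\mathsf h_{j-1}^2\,p}\epsilon+\epsilon^{2-2j}\frac{p^2}{\pi_c}\Big)d\tau\le12\,\theta\epsilon^{2-2j}.$$
Thus $M\beta_j\le24(N\epsilon^{-2})(\epsilon^{-2})^{j-2}$. Here $N\epsilon^{-2}=64s^{2-3\eta}$, and $\epsilon^{-2}\le64s^{1-2\eta}$ because $k\ge\sqrt s$. Lemma D.1 applies for large $s$.

### C. Constructions for (ii) and (iii)

Let $x=(v,0)$. Take a uniform sign $c$, a standard Gaussian $\phi_n$ and a variable $\zeta$, all independent, and set $\xi=c\zeta$. Then $\beta_j=(\mathbb E\,\mathsf h_j(\zeta))^2$, and the sign is correct when $\zeta>0$.

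The law of $\zeta$ will contain the law of $|G|$ as a component of weight $\alpha$, with $\alpha M\ge2m$. This component generates correctly signed Gaussian rows. With probability $1-o(1)$ there are at least $m$ of them. We use $|\mathbb E\,\mathsf h_j(|G|)|\le1$ and Cramér's inequality $|\mathsf h_j(y)|\le1.09\,e^{y^2/4}$.

**(ii)** Let $M=\lfloor s^{2-2\eta}/4\rfloor$ and $\alpha=2m/M=o(1)$. Let the other component of $\zeta$ be uniform on $[0,\alpha]$. All signs are correct, so (H1) holds. For large $s$,
$$M\beta_1\le4\alpha^2M=16m^2/M\le s^{1-\eta},\qquad M\beta_j\le4M\le s^{2-2\eta}\quad(j\ge2).$$
Lemma D.1 applies. Also $\mathbb E|\zeta|=o(1)$.

**(iii)** Let $T$ be a large constant, $\alpha=1/(\varrho T^2)$ and $M=\lceil2m/\alpha\rceil$. Let $U$ be uniform on $[1,2]$. Besides $|G|$, the law of $\zeta$ has components $-2TU$, $TU$ and $3TU$, with weights $q_1/T^2$, $q_2/T^2$ and $q_3/T^2$. The remaining weight goes to $\alpha U$.

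Choose $q$ so that the first three moments of $\zeta$ are $0,1,0$. These equations are linear in $q$. After rescaling, they converge as $T\to\infty$ to
$$-2q_1+q_2+3q_3=0,\qquad4q_1+q_2+9q_3=3/7,\qquad-8q_1+q_2+27q_3=0.$$
This system is nonsingular, with solution $(4,5,1)/70$. So we can fix $T=T(\varrho)$ such that all weights are positive, $\mathbb P\{\zeta<0\}\le\varrho\alpha/4$ and $\mathbb E|\zeta|\le1/5$.

The expected number of wrong signs is at most $(1+o(1))\varrho m/2$, which gives (H1). Moreover $\beta_1=\beta_2=\beta_3=0$, and $\beta_j\le C(\varrho)$ for all $j$. For $j\ge4$ and large $s$, we get $M\beta_j\le C(\varrho)s^{4-5\eta}\le s^{(1-\eta)j}$. Lemma D.1 applies.

### D. Verification of (H3)

Given $\hat x$, delete its last coordinate, apply $H_s$ and normalize to obtain $u$. Reject if the vector to be normalized is zero. Under $P$, the stated accuracy implies in all three parts that
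$$\langle u,v\rangle\ge0.9,\qquad\|u^\perp\|\le0.3,\qquad\text{where }u^\perp:=u-\langle u,v\rangle v.$$
The vector $u^\perp$ is $2s$-sparse, and
$$\langle\psi_i,u\rangle=\xi_i\langle u,v\rangle+\langle g_i,u^\perp\rangle.\tag{9}$$

In (i), let $I=\{i:|\tau_i|\le1\}$, and accept if the mean of $\langle\psi_i,u\rangle^2$ over $I$ exceeds $2$. The set $I$ depends only on the marks. With probability $1-o(1)$ its size is of order $N\ge s^{1+\eta}$. Under $P_0$, (F1) shows that the mean is $1+o(1)$ uniformly in $u$.

Under $P$, with probability $1-o(1)$, the set $I$ contains at least a constant times $\epsilon N$ outliers with $|\xi_i|\ge1/(2\epsilon)$. The mean of $\xi_i^2$ over $I$ therefore tends to infinity. By (9) and (F1), the test accepts.

In (ii) and (iii), accept if the mean of $|\langle\psi_i,u\rangle|$ over all rows is below $0.6$. Here $M/(sL)\to\infty$. Under $P_0$ this mean is $\sqrt{2/\pi}+o(1)$ uniformly in $u$. Under $P$, (9) and (F1) bound it by $1/5+0.3\sqrt{2/\pi}+o(1)<0.6$. This proves (H3) and the theorem. ∎

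## References

[1] P. Boufounos and R. Baraniuk, "1-bit compressive sensing," *CISS*, 2008.

[2] S. Zhou, Z. Luo, N. Xiu, and G. Y. Li, "Computing one-bit compressive sensing via double-sparsity constrained optimization," arXiv:2101.03599.

[3] L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[4] N. Matsumoto and A. Mazumdar, "Robust 1-bit compressed sensing with iterative hard thresholding," arXiv:2310.08019.

[5] S. Dirksen and S. Mendelson, "Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing," *J. Eur. Math. Soc.*, 2021.

[6] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[7] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750.

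[8] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120.

[9] P. Awasthi, M.-F. Balcan, and P. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, 2017.

[10] J. Shen and C. Zhang, "Attribute-efficient learning of halfspaces with malicious noise: Near-optimal label complexity and noise tolerance," *ALT*, 2021.

[11] S. Balakrishnan, S. Du, J. Li, and A. Singh, "Computationally efficient robust sparse estimation in high dimensions," *COLT*, 2017.

[12] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[13] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," *COLT*, 2020.

[14] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, and T. Pittas, "Robust sparse mean estimation via sum of squares," *COLT*, 2022.

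[15] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *J. Comput. Syst. Sci.*, 2001.

[16] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Semi-random sparse recovery in nearly-linear time," *COLT*, 2023.

[17] K. G. Larsen, C. Pabbaraju, and A. Shetty, "Learning with monotone adversarial corruptions," arXiv:2601.02193.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, 1995.

[20] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, 2014.

[21] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NeurIPS*, 2014.

[22] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

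[23] D. Kunisky, A. Wein, and A. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[24] C. Mao and A. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[25] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," *COLT*, 2024.
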